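\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\oPi}{\overline{\Pi}}
\newcommand{\bW}{\mathbf{W}}

\title{An integral test for creeping ruin of L\'evy processes\\ under arbitrary dividend rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a reward paid at creeping ruin can be collected at all. The surplus is a L\'evy process of unbounded variation with jumps of either sign. Dividends are paid at an arbitrary adapted rate, subject to a convex running cost that is monotone and doubling in the surplus level; ceilings on the rate are a special case. We give an explicit integral test. If the integral converges, a strategy of finite cost brings about ruin exactly at zero with positive probability. If it diverges, no such strategy exists, provided the claim measure satisfies a regularity condition that holds for all convex tails and all tails of dominated variation at zero. Without dividends the test is Vigon's. For a stable process of index $\alpha\in(1,2)$ with downward jumps, a rate in $L^p$ can force creeping if and only if $p<\alpha/(\alpha-1)$. For bounded rates and a spectrally negative surplus no regularity is needed, and creeping requires a Gaussian part. In general the regularity condition cannot be dropped: we construct symmetric pure-jump processes that do not creep, but are made to creep by an arbitrarily small dividend rate.
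\end{abstract}

\section{Introduction}

In de Finetti's problem, an insurance company distributes part of its surplus in order to maximize the expected discounted dividends paid before ruin. When the surplus is a spectrally negative L\'evy process with a completely monotone jump density and the dividend rate is bounded, a threshold strategy is optimal \cite{KLP}. A terminal value at ruin was studied, for unrestricted dividends, in \cite{Loeffen}. Zhu \cite{Zhu} proposed to pay the terminal value only when ruin occurs by \emph{creeping}, that is, when the surplus at ruin is exactly zero. It is shown there that a threshold strategy is still optimal if the surplus has a Gaussian part and a finite, completely monotone jump measure, under restrictions on the parameters.

One question comes before that of optimality: is there any strategy that collects such a reward? In \cite{Zhu} the case without a Gaussian part is set aside, because a threshold strategy then does not creep \cite{KL}. However, the optimization runs over all strategies, and a company that watches its surplus can try to steer it to zero. A lump sum payment does this trivially. We determine how large a dividend \emph{rate} has to be in order to do it.

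For an uncontrolled L\'evy process, creeping was first studied by Millar \cite{Millar}, and Vigon \cite{Vigon} characterized it by an integral test on the L\'evy measure. In the case of unbounded variation his test shows that a constant drift makes no difference. Later results concern particular perturbations: threshold strategies \cite{KL}, functionals of the running supremum \cite{KO}, and deterministic curves \cite{CP}. Chaumont and Pellas \cite[Section 4]{CP} raise the general question of creeping through an adapted, continuous, monotone functional. The present paper addresses this question for absolutely continuous functionals.

Let $X=(X_t)_{t\ge0}$ be a real L\'evy process with $X_0=0$, relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Its downward jumps (claims) and upward jumps have L\'evy measures $\Pi$ and $\Pi_+$, both written on $(0,\infty)$, and $\oPi(y)=\Pi(y,\infty)$. Its generator is
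\begin{align*}
\G f(y)=\gamma f'(y)+\frac{\sigma^2}{2}f''(y)
&+\int_{(0,\infty)}\big[f(y-z)-f(y)+zf'(y)1_{\{z\le1\}}\big]\Pi(dz)\\
&+\int_{(0,\infty)}\big[f(y+z)-f(y)-zf'(y)1_{\{z\le1\}}\big]\Pi_+(dz).
\end{align*}
\emph{Throughout the paper $X$ has unbounded variation}: $\sigma>0$ or $\int_{(0,1]}z\,(\Pi+\Pi_+)(dz)=\infty$.

A \emph{strategy} is a progressively measurable rate $l_t\ge0$ with $L_t=\int_0^tl_s\,ds<\infty$ for all $t$. For an initial capital $x>0$, the controlled surplus, the ruin time and the creeping event are
\[
U_t=x+X_t-L_t,\qquad \tau=\inf\{t>0:U_t<0\},\qquad \Cr=\{\tau<\infty,\ U_\tau=0\}.
\]
Restrictions on the rate are expressed by a Borel cost function $c:(0,\infty)\times[0,\infty)\to[0,\infty]$. We always assume that, for some $M\ge2$ and all $y>0$, $l\ge0$,
\begin{equation}\label{cost}
\begin{gathered}
c(y,\cdot)\text{ is convex and not identically zero},\qquad c(y,0)=0,\\
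c(\cdot,l)\text{ is non-decreasing},\qquad c(2y,l/M)\le c(y,l).
\end{gathered}
\end{equation}
The accumulated cost is $\Gamma_t=\int_0^tc(U_s,l_s)\,ds$ for $t\le\tau$. One example is $c(y,l)=l^p$ with $p\ge1$. Another is a \emph{ceiling}: $c(y,l)=0$ for $l\le\delta(y)$ and $c(y,l)=\infty$ otherwise, where $\delta$ is finite, non-increasing and satisfies $\delta(2y)\ge\delta(y)/M$. Given a discount rate $q>0$ and a terminal value $S\ge0$, the value function is
\begin{equation}\label{value}
V^S(x)=\sup_{l}\ \E\Big[\int_0^\tau e^{-qt}\big(l_t-c(U_t,l_t)\big)dt+Se^{-q\tau}1_{\Cr}\Big].
\end{equation}
A constant ceiling and $\Pi_+=0$ give the problem of \cite{Zhu}.

Our test involves two speeds:
\begin{equation}\label{speeds}
v(y)=\frac{\sigma^2}{y}+\int_{(0,1]}z\Big(1\wedge\frac zy\Big)(\Pi+\Pi_+)(dz),\qquad
\delta_c(y)=\sup\{l\ge0:c(y,l)\le\oPi(y)\}.
\end{equation}
The first measures how fast the fluctuations of $X$ cover a distance $y$. The second is the largest rate whose cost does not exceed the intensity of ruin by a claim. It equals $\delta(y)$ for a ceiling and $\oPi(y)^{1/p}$ for the cost $l^p$. Put
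\begin{equation}\label{test}
\kappa(y)=\frac{\oPi(y)}{v(y)+\delta_c(y)},\qquad I=\int_0^1\kappa(y)\,dy .
\end{equation}
One may think of $\kappa(y)\,dy$ as the risk incurred in moving the surplus down from $y$ to $y-dy$. Our main result is that, under the regularity condition \eqref{reg} on $\Pi$, creeping can be forced at finite cost if and only if $I<\infty$.

A controlled surplus has no Wiener--Hopf factorization, so the ladder processes used in \cite{Vigon} are not available. We estimate instead the time spent at each distance from zero, by Dynkin's formula. The main difficulty is that the company may wait at a level from which a single claim takes it almost exactly to zero. A test function that changes sign rules this out under \eqref{reg}. Without \eqref{reg} the manoeuvre can succeed, even with an arbitrarily small dividend rate.

Section \ref{S2} collects preliminary facts. Section \ref{S3} states and proves the main results. Examples and a conclusion follow in Sections \ref{S4} and \ref{S5}, and two longer proofs are placed in the appendix. The letter $C$ denotes finite positive constants that may change from line to line.

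\section{Preliminaries on the controlled surplus}\label{S2}

We quote two properties of L\'evy processes of unbounded variation. The first is due to Rogozin, see \cite[Theorem 47.1]{Sato}. The second is Simon's small ball theorem \cite{Simon}, applied to $X_t-mt$.

\begin{lemma}\label{quoted}
\emph{(a)} Almost surely, $\inf\{t>0:X_t<0\}=0$.

\emph{(b)} $\P(\sup_{t\le t_0}|X_t-mt|<\varepsilon)>0$ for all $m\in\R$ and $t_0,\varepsilon>0$.
\end{lemma}

Let $\tau^0$ be the ruin time when no dividends are paid. Then $\tau\le\tau^0$ for every strategy, and $\tau^0\to0$ almost surely as $x\downarrow0$, by (a). For $f\in C_b^2(\R)$ and a bounded stopping time $T$, It\^o's formula gives
\begin{equation}\label{dynkin}
\E f(U_T)=\E f(U_0)+\E\int_0^T\big[\G f(U_t)-l_tf'(U_t)\big]dt .
\end{equation}
For a stopping time $T\le\tau$ we write
\[
\nu(dy)=\E\int_0^T1_{\{U_t\in dy\}}dt,\qquad j(T)=\P(T=\tau<\infty,\ U_\tau<0).
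\]

\begin{lemma}\label{basic}
The following hold for every strategy.
\begin{itemize}
\item[(a)] Almost surely $U_t>0$ for $t<\tau$. If $(\zeta_n)$ are increasing stopping times with limit $\zeta$, then $\tau=\zeta$ and $U_\tau=0$ almost surely on $\{\zeta<\infty,\ \zeta_n<\tau\text{ for all }n,\ U_{\zeta_n}\to0\}$.
\item[(b)] $j(T)=\int\oPi\,d\nu$.
\item[(c)] $\nu$ has no atoms.
\end{itemize}
\end{lemma}

\begin{proof}
For the first claim in (a), apply Lemma \ref{quoted}(a) at the stopping time $\inf\{t:U_t\le0\}$ and use that $L$ is non-decreasing. For the second, $U_\zeta=0$ on the given event, because $X$ is quasi-left-continuous and $L$ is continuous. Part (b) is the compensation formula.

For (c), we may assume by localization that $T$ and $L_T$ are bounded. Fix $y$ and $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-2,2]$, and let $f_\varepsilon(u)=\chi(u-y)\sqrt{(u-y)^2+\varepsilon^2}$. Uniformly in $\varepsilon\in(0,1)$, the functions $f_\varepsilon$ and $f_\varepsilon'$ are bounded and $f_\varepsilon''$ is bounded below. Hence $\G f_\varepsilon\ge-C$, and \eqref{dynkin} gives $\nu(\{y\})\,\G f_\varepsilon(y)\le C$. On the other hand, as $\varepsilon\downarrow0$,
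\[
\G f_\varepsilon(y)\ge\frac{\sigma^2}{2\varepsilon}+\int_{(0,1]}\big(\sqrt{z^2+\varepsilon^2}-\varepsilon\big)(\Pi+\Pi_+)(dz)-C\longrightarrow\infty .\qedhere
\]
\end{proof}

We turn to the functions in \eqref{speeds}. The following facts will be used without comment:
\[
v>0\text{ is non-increasing},\qquad yv(y)\text{ is non-decreasing},\qquad v(0+)=\infty .
\]
By \eqref{cost}, $\delta_c$ is finite and non-increasing, and $c(y,l)\le\oPi(y)$ for $l<\delta_c(y)$. Define $B(y)=\int_{(y,1]}z\,\Pi(dz)$, with $B(y)=0$ for $y\ge1$. Note that $B\le v$.

\begin{lemma}\label{kappa}
\begin{itemize}
\item[(a)] $\oPi(y)+c(y,l)\ge\kappa(y)\,(v(y)+l)$ for all $y>0$ and $l\ge0$.
\item[(b)] $\kappa(y')\le M\kappa(y)$ whenever $y\le y'\le2y$.
\item[(c)] If $I<\infty$, then for each $\varepsilon>0$ there is $C_\varepsilon$ with $B\le\varepsilon(v+\delta_c)+C_\varepsilon$ on $(0,\infty)$.
\end{itemize}
\end{lemma}

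\begin{proof}
(a) This is clear if $l\le\delta_c(y)$. If $\delta_c(y)<l'\le l$, convexity gives
\[
c(y,l)\ge\frac{l}{l'}\,c(y,l')\ge\frac{l\,\oPi(y)}{v(y)+l'} .
\]
Let $l'\downarrow\delta_c(y)$ to obtain $c(y,l)\ge\kappa(y)l$, and add $\oPi(y)\ge\kappa(y)v(y)$.

(b) We may assume $\oPi(y')>0$. Put $\theta=\oPi(y')/\oPi(y)\le1$. For $l<\delta_c(y)$, \eqref{cost} gives
\[
c(y',\theta l/M)\le c(y,\theta l)\le\theta\,c(y,l)\le\oPi(y').
\]
Thus $\delta_c(y')\ge\theta\delta_c(y)/M$. Also $v(y')\ge v(y)/2\ge\theta v(y)/M$, and (b) follows.

(c) Put $s=v+\delta_c$, which is non-increasing with $s(0+)=\infty$. For $y<1$ we have $B(y)\le y\oPi(y)+\int_y^1\oPi(u)du$. By (b),
\[
\frac{B(y)}{s(y)}\le2M\int_{y/2}^y\kappa(u)\,du+\int_y^1\kappa(u)\frac{s(u)}{s(y)}\,du .
\]
Both terms tend to $0$ as $y\downarrow0$, the second by dominated convergence.
\end{proof}

\begin{remark}\label{vigon}
For a constant ceiling, including the ceiling $0$, the condition $I<\infty$ is equivalent to
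\begin{equation}\label{V}
\int_0^1\frac{\oPi(y)}{v(y)}\,dy<\infty .
\end{equation}
This is Vigon's condition for $X$ to creep downward, as we now check. It holds if $\sigma>0$. Let $v_+\le v$ be defined like $v$, with $\Pi$ omitted. Suppose \eqref{V} holds. Since $\int_0^zdy/v(y)\ge z/(2v(z))$, the function $z/v(z)$ is $\Pi$-integrable on $(0,1]$. It dominates the integrand in
\[
1-\frac{v_+(y)}{v(y)}=\int_{(0,1]}\frac{z(1\wedge z/y)}{v(y)}\,\Pi(dz),
\]
so $v_+(y)/v(y)\to1$ as $y\downarrow0$. Hence \eqref{V} is equivalent to $v_+>0$ together with $\int_0^1\oPi/v_+<\infty$. For $\sigma=0$, the quantity $yv_+(y)$ is within a factor $2$ of $\int_0^y\int_u^1\Pi_+(w,1]\,dw\,du$, which gives the form of the test in \cite{Vigon}. In particular, \eqref{V} fails if $\sigma=0$ and either $\Pi_+=0$ or $\Pi_+=\Pi$.
\end{remark}

\section{Main results}\label{S3}

The statements that exclude creeping use the following condition on the claims: there is $A\ge0$ such that
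\begin{equation}\tag{$\circledast$}\label{reg}
\Pi(y-R,y]\le A\big\{\Pi(y-2R,y-R]+\oPi(y)+1\big\}\qquad\text{for }0<4R\le y\le1 .
\end{equation}
It holds if $\Pi$ has a non-increasing density near zero, so in particular for completely monotone densities and log-convex tails. It also holds if $\oPi(y/2)\le C\oPi(y)$ near zero (dominated variation), and it is preserved under sums of measures. Nothing is assumed about $\Pi_+$.

\subsection{The test for creeping}

To measure how difficult creeping is, define
\[
\Lambda(x)=\inf_l\big\{1-\P(\Cr,\ \tau\le1)+\E\,\Gamma_{\tau\wedge1}\big\},\qquad
\Theta(x)=x+\int_0^1\Big(1\wedge\frac xy\Big)\kappa(y)\,dy .
\]
If $I<\infty$, then $\Theta(0+)=0$.

\begin{theorem}\label{main}
Let $X$ have unbounded variation and let $c$ satisfy \eqref{cost}.
\begin{itemize}
\item[(i)] If $I<\infty$, then for every $x>0$ there is a strategy with $\E\,\Gamma_\tau<\infty$ and $\P(\Cr)>0$. Moreover, $\Lambda(x)\le C\,\Theta(x)$ for small $x$.
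\item[(ii)] If $I=\infty$ and \eqref{reg} holds, then $\P(\Cr,\ \Gamma_\tau<\infty)=0$ for every $x>0$ and every strategy.
\item[(iii)] If $I<\infty$ and \eqref{reg} holds, then $\Lambda(x)\ge C^{-1}\int_0^x\kappa(y)\,dy$ for small $x$.
\end{itemize}
\end{theorem}

For the dividend problem this gives a dichotomy: either the terminal value is attained in full at the boundary, or it has no effect anywhere.

\begin{corollary}\label{cor}
Suppose in addition that $\int_{(1,\infty)}z\,\Pi_+(dz)<\infty$, and let $S>0$. Then $V^0(0+)=0$. If $I<\infty$, then $V^S(0+)=S$. If $I=\infty$ and \eqref{reg} holds, then $V^S=V^0$ on $(0,\infty)$.
\end{corollary}

For bounded rates we can say more.

\begin{theorem}\label{bounded}
Let $X$ have unbounded variation, let $\delta>0$, and consider all strategies with $l\le\delta$.
\begin{itemize}
\item[(i)] If \eqref{V} holds, then each of them has $\P(\Cr)>0$ for every $x>0$, and $\P(\Cr)\to1$ as $x\downarrow0$, uniformly over the strategies.
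\item[(ii)] If \eqref{V} fails, and either \eqref{reg} holds or $\Pi_+=0$, then each of them has $\P(\Cr)=0$ for every $x>0$.
\end{itemize}
\end{theorem}

Thus, for a spectrally negative surplus of unbounded variation, the restriction to $\sigma>0$ in \cite{Zhu} loses nothing, whatever the claim measure. With upward jumps the corresponding statement is false.

\begin{theorem}\label{counter}
For every $\alpha\in[1,2)$ there is a symmetric L\'evy process of unbounded variation, with $\sigma=0$ and Blumenthal--Getoor index $\alpha$, that has the following property. Condition \eqref{V} fails, so that no constant dividend rate leads to creeping. Yet for every $\delta>0$ and $x>0$ there is a strategy with values in $\{0,\delta\}$ such that $\P(\Cr)>0$.
\end{theorem}

The proof of Theorem \ref{counter} is in Appendix A.2.

\begin{remark}
Condition \eqref{V} does not involve $\gamma$. A drift $b_t$ with $|b_t|\le k$ is a dividend rate $k-b_t\in[0,2k]$ for the process $X_t+kt$. So Theorem \ref{bounded} covers bounded adapted drifts of either sign, and part (ii) extends by stopping to solutions of $dU=dX+b(U)\,dt$ with $b$ locally bounded. In particular, an Ornstein--Uhlenbeck process driven by a stable process of index $\alpha\in(1,2)$ does not creep across any level in a direction in which it has jumps. This was conjectured in \cite[Section 4]{CP}.
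\end{remark}

\subsection{A strategy that forces creeping}

The next proposition shows that any strategy paying at a rate of at least the order of $\delta_c$ succeeds. The process $Z$ allows the rate to be adjusted at discrete times.

\begin{proposition}\label{upper}
Suppose that $I<\infty$ and let $C_0\ge1$. There are $r\in(0,1)$ and $C$, depending only on $X$, $c$ and $C_0$, with the following property. Let the initial capital $U_0$ be $\mathcal F_0$-measurable with $0<U_0\le x\le r$. Put $\rho=\inf\{t:U_t>r\}$ and $T=\tau\wedge\rho$. Suppose that a progressively measurable process $Z$ satisfies
\begin{equation}\label{fast}
U_t/4\le Z_t\le U_t,\qquad \delta_c(Z_t)\le C_0(1+l_t),\qquad t<T .
\end{equation}
Then
\[
1-\P(\Cr,\ T=\tau)+\E T+\E\int_0^T\oPi(Z_t)\,dt\le C\,\Theta(x).
\]
\end{proposition}

\begin{proof}
Fix a non-increasing $\phi\in C_b^2(\R)$ with $\phi\le4$ and $\phi(w)=e^{-w}$ for $w\ge-1$. For $z\in(0,1]$ let $u=\phi(\cdot/z)$. We bound $\G u(y)$ from below for $y>0$, using
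\begin{equation}\label{exp}
e^{-w}-1+w\ge e^{-1}(w^2\wedge|w|),\qquad w\in\R .
\end{equation}
Consider a jump of size $w\le1$. If it is upward, or downward with $w\le y+z$, then $u$ is exponential along the jump. By \eqref{exp}, the integrand in $\G u(y)$ is then at least $(u(y)/z)\,e^{-1}w(1\wedge w/z)$. If it is downward with $w>y+z$, the integrand is at least $-(u(y)/z)\,w$, because $u$ is non-increasing. Jumps larger than $1$ contribute at least $-u(y)\Pi_+(1,\infty)$ in total. Therefore
\[
\G u(y)-lu'(y)\ge\frac{u(y)}z\Big[\frac{v(z)}e+l-2B(y+z)-|\gamma|-\Pi_+(1,\infty)\Big].
\]
Apply Lemma \ref{kappa}(c) with $\varepsilon=1/(20C_0)$. By \eqref{fast} and the monotonicity of $v$ and $\delta_c$,
\[
2B(U_t+z)\le2\varepsilon\big(v(z)+\delta_c(Z_t)\big)+2C_\varepsilon\le\tfrac1{10}\big(v(z)+l_t\big)+C,\qquad t<T.
\]
Since $e^{-1}-\frac1{10}>\frac14$ and $v(0+)=\infty$, there is $z_0\le1$, independent of $r$, such that
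\[
\G u(U_t)-l_tu'(U_t)\ge\frac{e^{-U_t/z}}{4z}\big(v(z)+l_t\big),\qquad z\le z_0,\quad t<T .
\]
Write $j=j(T)$. We have $u(U_0)\ge1-(1\wedge x/z)$. Also $u\le4$ everywhere, $u\le1$ on $[0,\infty)$, and $u(U_\rho)\le e^{-r/z}$ when $\rho<\infty$. Use \eqref{dynkin} at $T\wedge n$ and let $n\to\infty$. For $z\le z_0$ this yields
\begin{equation}\label{occ}
(1-e^{-r/z})\,\P(\rho<\tau)+\frac1{4ez}\,\E\int_0^T\big(v(z)+l_t\big)1_{\{U_t\le z\}}dt\le\Big(1\wedge\frac xz\Big)+3j .
\end{equation}

Let $r\le z_0/4$ and $z_n=2^{-n}r$ for $n\ge1$. For $t<T$ there is one $n$ with $z_n<Z_t\le2z_n$. For this $n$ we have $U_t\le8z_n\le z_0$ and, by Lemma \ref{kappa}(b) and \eqref{fast},
\[
\oPi(Z_t)=\kappa(Z_t)\big(v(Z_t)+\delta_c(Z_t)\big)\le C\kappa(z_n)\big(v(8z_n)+l_t\big).
\]
Put $J=\E\int_0^T\oPi(Z_t)dt$. From \eqref{occ} with $z=8z_n$, and Lemma \ref{kappa}(b) again,
\[
J\le C\sum_{n\ge1}z_n\kappa(z_n)\Big[\Big(1\wedge\frac x{z_n}\Big)+j\Big]
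\le C_1\int_0^r\Big(1\wedge\frac xy\Big)\kappa(y)\,dy+C_1j\int_0^r\kappa(y)\,dy,
\]
where $C_1$ does not depend on $r$. In particular $J<\infty$. Fix $r$ so small that $C_1\int_0^r\kappa\le1/2$. Lemma \ref{basic}(b) and $Z\le U$ give $j\le J$, and hence $j\le J\le2C_1\Theta(x)$.

Finally, \eqref{occ} with $z=r$ gives $\P(\rho<\tau)+\E T\le C(x+j)$. Thus $T$ is finite almost surely, and $1-\P(\Cr,\ T=\tau)=\P(\rho<\tau)+j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Take $r$ from Proposition \ref{upper} with $C_0=2M^2$, and first let $x\le r$. Put $\zeta_0=0$. If $\zeta_n<\infty$ and $U_{\zeta_n}>0$, set
\[
Z_t=\tfrac12U_{\zeta_n},\qquad l_t=\frac{\delta_c(Z_t)}{2M^2}\qquad\text{for }\zeta_n\le t<\zeta_{n+1},
\]
where $\zeta_{n+1}$ is the first time after $\zeta_n$ at which $U$ leaves $(\frac12U_{\zeta_n},2U_{\zeta_n})$. If $U_{\zeta_n}\le0$, then $\zeta_n=\tau$ and payments stop.

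Suppose the $\zeta_n$ accumulate at a finite time $\zeta$. Then $L_\zeta\le x+\sup_{t\le\zeta}X_t<\infty$, so $U_{\zeta-}$ exists, and we stop paying at $\zeta$. Consecutive values $U_{\zeta_n}$ differ by a factor of at least $2$, which forces $U_{\zeta-}=0$. By Lemma \ref{basic}(a), $\zeta=\tau$. So the rule is defined up to ruin and satisfies \eqref{fast}. We follow it until $T$ and pay nothing afterwards. By \eqref{cost},
\[
c(U_t,l_t)\le c(4Z_t,l_t)\le c(Z_t,M^2l_t)\le\oPi(Z_t),\qquad t<T.
\]
Proposition \ref{upper} now gives
\begin{equation}\label{achieved}
1-\P(\Cr,\ T=\tau)+\E T+\E\,\Gamma_\tau\le C\,\Theta(x).
\end{equation}
Since $\P(T>1)\le\E T$, the bound on $\Lambda$ follows.

For a general $x$, choose $x_0\le r$ with $C\Theta(x_0)<1$ and pay nothing until time $1$. By Lemma \ref{quoted}(b), the event $\{\tau>1,\ U_1\le x_0\}$ has positive probability. On this event start the above rule at time $1$, and otherwise never pay.
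\end{proof}

\subsection{Verification that the test is necessary}

For $A\ge0$ and $y\ge4R$ put
\[
e_R(y)=\big(\Pi(y-R,y]-A\,\Pi(y-2R,y-R]\big)^+ .
\]
This compares the intensity of claims that take the surplus from $y$ into $[0,R)$ with the intensity of those that take it into $[R,2R)$.

\begin{lemma}\label{lower}
Let $T\le\tau$ be a bounded stopping time and $\varpi=\P(T=\tau,\ U_\tau=0)>0$. Let $A\ge0$, $k\ge4$ and $0<R_0\le(x\wedge1)/k$. Suppose that
\begin{equation}\label{error}
\mathcal E(R):=A\,\P(T<\tau,\ U_T<3R)+\int_{[kR,\infty)}e_R\,d\nu\le\frac\varpi2\qquad\text{for all }R\le R_0 .
\end{equation}
Then, with $C$ depending only on $X$, $c$, $A$ and $k$,
\[
\varpi\int_0^{kR_0}\kappa(y)\,dy\le C\big(j(T)+\E\,\Gamma_T\big).
\]
\end{lemma}

\begin{proof}
Choose a smooth $\varphi:\R\to[-A,1]$ such that
\[
\varphi=1\text{ on }(-\infty,\tfrac12],\quad \varphi=-A\text{ on }[1,2],\quad \varphi\le0\text{ on }[2,3],\quad \varphi=0\text{ on }[3,\infty).
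\]
For $R\le R_0$ put $f=\varphi(\cdot/R)$. Then $f(x)=0$ and
\[
\E f(U_T)\ge\varpi+j(T)-A\,\P(T<\tau,\ U_T<3R).
\]
We estimate $\G f(y)-lf'(y)$ in three regions.
\begin{itemize}
\item If $0<y\le R/2$, then $f$ attains its maximum at $y$ and $f'(y)=f''(y)=0$. So the expression is at most $0$.
\item If $R/2<y<kR$, Taylor's formula and $v(R)\ge v(1)>0$ bound it by $C(v(R)+l)/R$. Moreover, $v(R)\le kv(y)$.
\item If $y\ge kR$, then $f$ vanishes in a neighbourhood of $[y,\infty)$. The expression equals $\int f(y-z)\Pi(dz)$, which is at most $\oPi(y)+e_R(y)$.
\end{itemize}
Insert these bounds in \eqref{dynkin}. By Lemma \ref{basic}(b), the term $\oPi$ contributes at most $j(T)$, which cancels. Using \eqref{error}, we obtain
\begin{equation}\label{shell}
\frac\varpi2\le\frac CR\,\E\int_0^T\big(v(U_t)+l_t\big)1_{\{R/2<U_t<kR\}}dt,\qquad R\le R_0 .
\end{equation}
Repeated use of Lemma \ref{kappa}(b) gives $\kappa(kR)\le C\kappa(y)$ for $R/2<y<kR$. Multiply \eqref{shell} by $\kappa(kR)$ and integrate over $R\in(0,R_0)$. Since $\int_{y/k}^{2y}dR/R=\log(2k)$,
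\[
\varpi\int_0^{kR_0}\kappa(y)\,dy\le C\,\E\int_0^T\kappa(U_t)\big(v(U_t)+l_t\big)dt
\le C\,\E\int_0^T\big(\oPi(U_t)+c(U_t,l_t)\big)dt ,
\]
where the last step is Lemma \ref{kappa}(a). Lemma \ref{basic}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
Take $k=4$ and $A$ from \eqref{reg}. Then
\begin{equation}\label{dom}
e_R(y)\le C\big(1+\oPi(y)\big)\qquad\text{for }y\ge4R,\ R\le1/4 .
\end{equation}
For $y\le1$ this is \eqref{reg}, and for $y>1$ we have $e_R(y)\le\oPi(3/4)$. The $\nu$-integral of the right side of \eqref{dom} is $C(\E T+j(T))$.

(ii) Suppose that $\P(\Cr,\ \Gamma_\tau<\infty)>0$. Choose $n$ with $\P(\Cr,\ \tau\le n,\ \Gamma_\tau\le n)>0$, and let
\[
T=\tau\wedge n\wedge\inf\{t\le\tau:\Gamma_t>n\}.
\]
Then $\varpi>0$, and $\Gamma_T\le n$ because $\Gamma$ is left-continuous. As $R\downarrow0$ we have $e_R(y)\le\Pi(y-R,y]\to\Pi(\{y\})$. This limit vanishes $\nu$-almost everywhere by Lemma \ref{basic}(c). Also $U_T>0$ on $\{T<\tau\}$. So $\mathcal E(R)\to0$ by \eqref{dom} and dominated convergence. Lemma \ref{lower} applies with a small $R_0$. Since $\kappa$ is bounded away from the origin, it gives $I<\infty$.

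(iii) Let $x\le1$, take any strategy, and put $T=\tau\wedge1$ and $\lambda=1-\varpi+\E\,\Gamma_T$. Both $j(T)$ and $\P(T<\tau)$ are at most $1-\varpi$. By \eqref{dom},
\[
\mathcal E(R)\le C\big(\lambda+\E[\tau^0\wedge1]\big),\qquad R\le x/4 .
\]
Recall that $\E[\tau^0\wedge1]\to0$ as $x\downarrow0$. Hence there is $\lambda_0\in(0,1/2)$ such that, for all small $x$, the inequality $\lambda\le\lambda_0$ implies $\varpi\ge1/2$ and $\mathcal E(R)\le1/4$. In that case Lemma \ref{lower} with $R_0=x/4$ gives $\int_0^x\kappa\le C\lambda$. If $\lambda>\lambda_0$, then $\int_0^x\kappa\le(I/\lambda_0)\lambda$ trivially.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\overline X_t=\sup_{s\le t}X_s$. Every strategy satisfies $L_{t\wedge\tau}\le x+\overline X_{t\wedge\tau^0}$, so
\[
0\le V^0(x)\le x+q\int_0^\infty e^{-qt}\,\E\,\overline X_{t\wedge\tau^0}\,dt .
\]
The moment assumption gives $\E\overline X_t\le C(1+t)$. Thus $V^0$ is finite, and $V^0(0+)=0$ by dominated convergence. Clearly $V^0\le V^S\le V^0+S$. If $I<\infty$, then \eqref{achieved} and $e^{-qT}\ge1-qT$ give $V^S(x)\ge S-C\Theta(x)$ for small $x$. Suppose instead that $I=\infty$ and \eqref{reg} holds. A strategy whose objective in \eqref{value} exceeds $-\infty$ has $\Gamma_\tau<\infty$ almost surely on $\{\tau<\infty\}$. It therefore has $\P(\Cr)=0$ by Theorem \ref{main}(ii).
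\end{proof}

For a spectrally negative surplus, the regularity of $\Pi$ can be replaced by regularity of the occupation measure. The following lemma is proved in Appendix A.1.

\begin{lemma}\label{density}
Suppose that $\Pi_+=0$ and $l\le\delta$. There are $y_0\in(0,1)$ and $C$ such that, for every stopping time $T\le\tau$ and every $y\le y_0$, the measure $\nu$ has a density bounded by $C/v(y)$ on $(0,y)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{bounded}]
(i) Let $c$ be the ceiling $0$, so that $\delta_c=0$ and $I<\infty$. Every strategy satisfies \eqref{fast} with $Z=U$ and $C_0=1$. Hence $\P(\Cr)\ge1-C\Theta(x)$ for $x\le r$. Fix $x_0\le r$ with $C\Theta(x_0)<1$, let $x>x_0$, and choose $t_0>0$ with $\delta t_0<x_0/8$. By Lemma \ref{quoted}(b), with positive probability $x+X$ stays within $x_0/8$ of the line from $(0,x)$ to $(t_0,x_0/2)$. On this event $\tau>t_0$ and $0<U_{t_0}\le x_0$. Apply Proposition \ref{upper} from time $t_0$, conditionally on this event.

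(ii) Let $c$ be the constant ceiling $\delta$, so that $I=\infty$ and $\Gamma=0$. Under \eqref{reg} the claim is Theorem \ref{main}(ii). Suppose that $\Pi_+=0$ and $\P(\Cr)>0$. Choose $T=\tau\wedge n$ with $\varpi>0$, and take $A=0$. With $a=(k-1)R$, Fubini's theorem gives
\[
\mathcal E(R)\le\int_{(a,\infty)}\nu[z,z+R)\,\Pi(dz).
\]
The part of this integral over $z>y_0/2$ tends to $0$ with $R$, by Lemma \ref{basic}(c). For $a<z\le y_0/2$, Lemma \ref{density} gives
\[
\nu[z,z+R)\le\frac{CR}{v(2z)}\le\frac{2CR\,z}{zv(z)}\le\frac{2CR\,z}{av(a)} .
\]
The remaining part is therefore at most $2CR\,B(a)/(av(a))\le2C/(k-1)$. So \eqref{error} holds if we first take $k$ large and then $R_0$ small. Lemma \ref{lower} gives $I<\infty$, a contradiction.
\end{proof}

\section{Examples}\label{S4}

\subsection*{Case study: stable-like claims}

Let $\sigma=0$ and $\alpha\in(1,2)$. Suppose that $\oPi(y)\asymp y^{-\alpha}$ and $\Pi_+(y,\infty)=O(y^{-\alpha})$ as $y\downarrow0$. This includes the stable and tempered stable processes with downward jumps. Condition \eqref{reg} holds and $v(y)\asymp y^{1-\alpha}$.

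For the ceiling $\delta(y)=\theta\,y^{1-\alpha}\log^\beta(e+1/y)$, with $\theta>0$ and $\beta\ge0$, we find $\kappa(y)\asymp y^{-1}\log^{-\beta}(1/y)$. So creeping can be forced if and only if $\beta>1$. In particular, the scale-invariant ceiling $\theta y^{1-\alpha}$ is insufficient, however large $\theta$ is.

For the cost $l^p$ we find $\kappa(y)\asymp\min\{y^{-1},\,y^{-\alpha(1-1/p)}\}$. So there is a strategy with
\[
\P\Big(\Cr,\ \int_0^\tau l_t^p\,dt<\infty\Big)>0\quad\text{if and only if}\quad p<\frac{\alpha}{\alpha-1}.
\]
For $1<p<\alpha/(\alpha-1)$ the two bounds in Theorem \ref{main} match:
\[
\Lambda(x)\asymp x^{1-\alpha(1-1/p)},\qquad x\downarrow0 .
\]
The Hamiltonian associated with the cost $l^p$ grows with exponent $p/(p-1)$, and our condition says that this exponent exceeds $\alpha$. The same comparison of orders is familiar from Dirichlet problems for nonlocal Hamilton--Jacobi equations, see \cite{BT}.

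\subsection*{Case study: claims close to the Gaussian regime}

Let $\sigma=0$, $\Pi_+=0$ and $\oPi(y)\asymp y^{-2}\log^{-\beta}(1/y)$ with $\beta>1$. Then \eqref{reg} holds and $v(y)\asymp y^{-1}\log^{1-\beta}(1/y)$. For the cost $l^2$,
\[
\kappa(y)\asymp\frac1{y\,\big(\log(1/y)+\log^{\beta/2}(1/y)\big)} .
\]
A square-integrable dividend rate can thus force creeping if and only if $\beta>2$, although it always can in the previous example.

\section{Conclusion}\label{S5}

For a surplus of unbounded variation whose claims satisfy \eqref{reg}, and for costs satisfying \eqref{cost}, the single integral \eqref{test} decides whether a terminal value at creeping ruin affects the dividend problem. Bounded rates cannot destroy creeping. They cannot create it under \eqref{reg} or in the spectrally negative case, but they can in general. We do not have an exact criterion for claim measures that violate \eqref{reg}, apart from the spectrally negative case with bounded rates. Theorem \ref{counter} suggests that such a criterion would depend on the arithmetic structure of the jumps. We have not treated processes of bounded variation, nor identified an optimal strategy for \eqref{value}.

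\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{density}}

Let $\psi$ be the Laplace exponent of $X$. Let $W$ and $\bW$ be the $0$-scale functions of $X_t$ and $X_t-\delta t$. They are continuous on $\R$, vanish on $(-\infty,0]$, and are strictly increasing on $[0,\infty)$. For large $\theta$, their Laplace transforms are $1/\psi(\theta)$ and $1/(\psi(\theta)-\delta\theta)$; see \cite{KKR}. Comparing Laplace transforms gives, for $f\in C_c^\infty(\R)$,
\[
\G(W*f)=f,\qquad \G(\bW*f)-\delta(\bW*f)'=f,
\]
as well as the identity $\bW(y)=W(y)+\delta\int_0^y\bW(y-u)\,W(du)$ used in \cite{KL}. Hence $\bW(y)\le2W(y)$ as soon as $\delta W(y)\le1/2$. By \eqref{exp}, $y\psi(1/y)\ge v(y)/e-C$ for $y\le1$. Also
\[
\frac{yW(y)}e\le\int_y^\infty e^{-u/y}W(u)\,du\le\frac1{\psi(1/y)}
\]
for small $y$. Thus $W(y)\le C/v(y)$ for small $y$.

Fix a small $y$ and define $y^*$ by $W(y^*)=2W(y)$. Divide the time before ruin into rounds. A round starts when $U$ enters $(0,y]$ and ends when $U$ reaches $y^*$ or at ruin. Between rounds $U>y$. During a round $U\le y^*$, since there are no upward jumps. Hence \eqref{dynkin} applies, conditionally on the start of the round, to the smooth functions used below.

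We first count the rounds, as in Dubins's upcrossing inequality. Let $f\ge0$ be smooth, with integral $1$ and support in $(-\varepsilon,0)$. Then $F=W*f$ is non-negative and non-decreasing, and $\G F-lF'\le0$ on $[0,\infty)$. So $F(U)$ is a supermartingale during each round. Letting $\varepsilon\downarrow0$, we see that a round ends at $y^*$ with conditional probability at most $W(y)/W(y^*)=1/2$. The expected number of rounds is therefore at most $2$.

Now let $f\ge0$ be smooth with support in $(0,y)$, and put $F=\bW*f$. Then $F$ is non-decreasing, $0\le F\le\bW(y^*)\int f$ on $(-\infty,y^*]$, and
\[
\G F-lF'=f+(\delta-l)F'\ge f .
\]
So the conditional expectation of $\int f(U_t)\,dt$ over one round is at most $\bW(y^*)\int f$. Summing over the rounds,
\[
\int f\,d\nu\le2\bW(y^*)\int f\le8W(y)\int f\le\frac C{v(y)}\int f .
\]
This proves the lemma.\qed

\subsection*{A.2\quad Proof of Theorem \ref{counter}}

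Put $N=9/(2-\alpha)\ge9$ and $a_n=2^{-N^n}$ for $n\ge1$. Let $\gamma=\sigma=0$, and let $\Pi=\Pi_+$ give mass $a_n^{-\alpha}$ to the point $a_n$ for each $n$. Then $X$ is symmetric, has unbounded variation and has index $\alpha$. By Remark \ref{vigon}, condition \eqref{V} fails, and by Vigon's theorem $X_t-mt$ does not creep for any constant $m$.

Write $X=\sum_nY^n$, where $Y^n$ is the sum of the jumps of size $\pm a_n$. For $n\ge2$, the variance of $Y^n$ per unit time is
\[
2a_n^{2-\alpha}=2a_{n-1}^9 .
\]
The strategy works in stages. In stage $n$, dividends move the surplus onto a translate of the lattice $a_n\mathbb Z$ that contains a point extremely close to zero. The random walk $Y^n$ then carries it to that point.

Fix $\delta>0$, let $n$ be large, and write $a=a_{n-1}$ and $\eta=a_n^4$. Stage $n$ starts at a stopping time $\zeta$ with $U_\zeta\in[a^4,3a^4]$. Let $h$ be the smallest multiple of $a_n$ exceeding $a^{25/4}$. Since $a_n\le a^9$, we have $h\le2a^{25/4}$ and $h+2\eta<a^4$. Put
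\[
\widehat U_t=U_\zeta+(Y^n_t-Y^n_\zeta)-(L_t-L_\zeta),\qquad t\ge\zeta .
\]
First pay at rate $\delta$ for a period of length
\[
s=\frac{U_\zeta-2\eta-h}{\delta}\le\frac{3a^4}\delta\le\frac{a^3}2 .
\]
Then pay nothing until $\widehat U=2\eta$, at which time the stage ends. The stage \emph{fails}, and payments stop for ever, as soon as one of the following happens during it. The probabilities are conditional on $\mathcal F_\zeta$, and $C$ does not depend on $n$.
\begin{itemize}
\item[(a)] Some $Y^m$ with $m<n$ jumps. Within time $a^3$ this has probability at most $Ca^{3-\alpha}\le Ca$.
\item[(b)] $|\sum_{m>n}(Y^m_t-Y^m_\zeta)|$ exceeds $\eta$. By Kolmogorov's inequality, within time $a^3$ this has probability at most $Ca_n^9/\eta^2=Ca_n$.
\item[(c)] $|Y^n_t-Y^n_\zeta|$ reaches $h$ during the payment period. This has probability at most $2a^9s/h^2\le Ca^{1/2}$.
\item[(d)] The stage has not ended by time $\zeta+a^3$.
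\end{itemize}
To bound the probability of (d), suppose that (c) has not occurred. At the end of the payment period, $\widehat U-2\eta$ is a multiple of $a_n$ in $(0,2h)$. From then on it is a continuous-time simple symmetric random walk with step $a_n$ and variance $2a^9$ per unit time. Such a walk puts mass at most $Ca_n/\sqrt{a^9t}$ on any single point at time $t$. By the reflection principle, the probability that it avoids $0$ for a time $a^3/2$ is at most $Ch/a^6\le Ca^{1/4}$.

So stage $n$ fails with conditional probability at most $Ca_{n-1}^{1/4}$. If it succeeds, then $\widehat U\ge2\eta$ and $|U-\widehat U|\le\eta$ throughout the stage. Hence ruin does not occur, and the stage ends within time $a_{n-1}^3$ with $U\in[a_n^4,3a_n^4]$. This is the starting condition for stage $n+1$.

Choose $n_0$ so large that $C\sum_{n\ge n_0}a_{n-1}^{1/4}<1$. Pay nothing until time $1$. By Lemma \ref{quoted}(b), with positive probability $\tau>1$ and $U_1\in[a_{n_0-1}^4,3a_{n_0-1}^4]$. On this event run the stages $n_0,n_0+1,\dots$, and otherwise never pay. With positive probability all the stages succeed. Their end times then increase to a finite limit, and the surplus at these times tends to $0$. By Lemma \ref{basic}(a), ruin occurs at the limit time with $U_\tau=0$.\qed

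\end{document}
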